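# Tuning Parameter Calibration for Composite Quantile Regression with Diverging Sparsity: A Square-Root Barrier for Fixed Designs and a Smoothed Alternative

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gu and Zou (2020) proposed two information criteria for sparse composite quantile regression and proved them consistent when the number $s$ of active covariates stays bounded. We let $s$ diverge, for fixed designs with bounded entries and bounded sparse eigenvalues, and make three contributions. First, for errors with a Lipschitz density that is positive at the fitted quantiles, we prove a chi-square limit for the drop in the composite loss whenever $s^2=o(n)$. A uniform version removes the bounded-sparsity assumption from both criteria, under square-root growth and minimum signal conditions, while allowing exponentially many covariates. It also shows that the scale-invariant criterion does not need a first moment. Second, we show that the square-root order cannot be improved. For every such error law, and any quantile levels whose sum is not an integer, there are orthogonal $\pm1$ designs on which one irrelevant covariate lowers the loss by at least order $s/\sqrt n$. Third, we construct a randomized criterion, based on differencing and smoothing, that needs no assumption on the common error law. Its chi-square limit holds whenever $s\log n=o(n)$. Under an additional small-ball condition on the design, it is selection consistent for nearly linear sparsity and nearly minimal signals, and its minimizer is found by logarithmically many convex programs.

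## I. Introduction

A penalized regression method yields a family of models, and an information criterion is a common way to choose among them. For least squares with light-tailed errors, a penalty slightly above $\log p$ per covariate gives consistent selection, even when the size $s$ of the true model grows [4], [5]. Heavy-tailed errors call for another loss. Quantile regression [2] needs no moments, and composite quantile regression (CQR, [3]) combines several quantile levels to protect efficiency.

Gu and Zou [1] developed sparse CQR in ultrahigh dimensions and proposed two criteria for its tuning parameter. They left two questions open. Their consistency theorems assume $s=O(1)$, and their Remark 3 explains that available techniques for the check loss, such as those of [6], allow $s$ to grow only when $p$ is polynomial in $n$. Their Remark 4 suggests that the scale-invariant criterion may require a finite first moment.

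The first question is about how much the minimized loss falls when an irrelevant covariate joins a large correct model. Standard empirical process bounds give a drop of order $s$, whereas one needs a bound free of $s$. For fixed $s$ the drop has a chi-square limit [7]. Classical expansions for the check loss in growing dimension require $s^3=o(n)$ up to logarithms [8], [9], and a cubic condition remains in recent work on rank scores [10]. Convolution smoothing, which has been applied to CQR in [12], improves the exponent to $8/3$ for quantile regression with random designs [11]. For smooth losses, Huber [13] identified a bias caused by skewness, and [14], [15] obtained expansions up to about $s=n^{2/3}$.

This article makes the following contributions for bounded fixed designs with bounded sparse eigenvalues.

Firstly, under a density condition on the errors, we prove the chi-square limit for CQR when $s^2=o(n)$, with no logarithmic loss. A nonasymptotic version, uniform over all candidate models of size up to a multiple of $\sqrt{n/\log p}$, answers both questions of [1]. The proof writes the fitted signs as a conditional expectation of a sum of independent variables. Conditioning on the optimal solution of a random linear program is an idea of Dyer, Frieze and McDiarmid [17]. We use it to avoid any entropy bound for the fitted signs.

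Secondly, we show that $s^2=o(n)$ is exactly the right condition for the chi-square limit, provided the quantile levels do not sum to an integer. The obstruction is a parity effect of the check loss. It occurs in a balanced one-way layout, even with normal errors.

Lastly, we give a criterion that passes this barrier for arbitrary i.i.d. errors. Its chi-square limit needs only $s\log n=o(n)$. With a small-ball condition on the design, it selects the true model for $s$ almost of order $n/\log p$ and signals almost of order $\sqrt{\log p/n}$. Symmetrizing by differences is a known device [18]. Treating an M-estimator as a function of Gaussian variables follows Lei, Bickel and El Karoui [16], who work with strongly convex losses and light-tailed errors. A clipping argument removes both restrictions here.

Section II sets up the problem and Section III analyzes the minimized loss. Section IV treats the criteria, Section V treats computation, and Section VI discusses limitations. Proofs are in Section VII and the Appendix.

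## II. Composite Quantile Regression and Its Information Criteria

Consider the model

$$y_i=\mathbf x_i^{\mathrm T}\beta^*+\varepsilon_i,\qquad 1\le i\le n,$$

with a fixed $n\times p$ design $\mathbf X$, where $p\ge n$. The errors are i.i.d. with a distribution $F$ that does not depend on $n$ and that absorbs any intercept. Let $\mathscr A$ be the support of $\beta^*$, let $s=|\mathscr A|\ge1$, and let $\theta=\min_{j\in\mathscr A}|\beta_j^*|$.

Fix levels $0<\tau_1<\dots<\tau_K<1$ and write $\rho_\tau(t)=t\{\tau-I(t<0)\}$. For a model $A\subset\{1,\dots,p\}$, define

$$\widehat L_A=\min_{\alpha,\ \beta:\,\beta_{A^c}=0}\ \sum_{i=1}^n\sum_{k=1}^K\rho_{\tau_k}(y_i-\alpha_k-\mathbf x_i^{\mathrm T}\beta).$$

The criteria of [1], evaluated at the refitted model, are

$$\mathrm{BIC}^{\mathrm H}(A)=\frac{\widehat L_A}{nK}+|A|\frac{C_n\log p}{n},\qquad \mathrm{BIC}^{\mathrm{HL}}(A)=\log\frac{\widehat L_A}{K}+|A|\frac{C_n\log p}{n}.$$

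Given a size limit $J_n\ge s$, we call a criterion *selection consistent* if, with probability tending to one, $\mathscr A$ is its unique minimizer over $|A|\le J_n$. We write $\mathrm{FN}=|\mathscr A\setminus A|$ and $\mathrm{FP}=|A\setminus\mathscr A|$.

Let $\alpha_k^*=F^{-1}(\tau_k)$. The next two conditions correspond to those in Section IV of [1].

**(C0)** $F$ has a Lipschitz density $f$, and $f_k=f(\alpha_k^*)>0$ for every $k$.

**(C1)** $\max_{i,j}|x_{ij}|\le M$, and the eigenvalues of $n^{-1}(\mathbf 1,\mathbf X_A)^{\mathrm T}(\mathbf 1,\mathbf X_A)$ lie in $[\kappa,\kappa^{-1}]$ whenever $|A|\le2J_n$.

Put $f_+=\sum_kf_k$ and $\sigma^2=\sum_{k,l}\{\min(\tau_k,\tau_l)-\tau_k\tau_l\}$. Positive constants $c,C$ depend only on $F$, the levels and the fixed constants in the design conditions. They may change from line to line.

## III. Analysis of the Minimized Composite Loss

### A. Below square-root sparsity

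**Theorem 1.** *Let $A\supset\mathscr A$ be nonrandom, with $q=|A\setminus\mathscr A|\ge1$ fixed. Assume (C0), and assume (C1) for the columns in $A$. If $s^2=o(n)$, then*

$$\frac{2f_+}{\sigma^2}\big(\widehat L_{\mathscr A}-\widehat L_A\big)\ \xrightarrow{d}\ \chi_q^2 .$$

Model selection requires a bound that holds for all models at once.

**Theorem 2.** *Under (C0) and (C1), there are constants $c,C$ with the following property. Suppose that $J_n^2\log p\le cn$ and that $\Lambda$ is a number with*

$$\log p\le\Lambda\le cB_n,\qquad B_n=\min\Big\{n\theta^2,\ \frac{n}{sJ_n}\Big\}.$$

*Then, with probability at least $1-C/p^2$,*

$$\widehat L_A-\widehat L_{\mathscr A}\ \ge\ \Lambda\cdot\mathrm{FN}-C\log p\cdot\mathrm{FP}\qquad\text{for all }|A|\le J_n. \tag{1}$$

**Remark 1.** The gain from each irrelevant covariate in (1) does not depend on $s$. The corresponding bound in the proof of Theorem 3 of [1] is of order $s\log p$, which is why $s=O(1)$ is assumed there.

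### B. The square-root barrier

Suppose that $\sum_k\tau_k$ is not an integer. This covers every single quantile level. It also covers $\tau_k=k/(K+1)$ with $K$ odd, including the usual choices $K=9$ and $K=19$. Let $2\eta$ be the distance from $\sum_k\tau_k$ to the integers. Among any two consecutive integers $m$, at least one satisfies

$$\operatorname{dist}\Big(m\sum_k\tau_k,\ \mathbb Z\Big)\ge\eta. \tag{2}$$

Let $N$ be a power of two. Take an $N\times N$ Hadamard matrix with a column of ones, and repeat each row $m$ times, so that $n=mN$. The constant column is the intercept. Let $A$ consist of the other $N-1$ columns, and let $\mathscr A$ consist of $s=N-2$ of them. All entries are $\pm1$, and $(\mathbf 1,\mathbf X_A)^{\mathrm T}(\mathbf 1,\mathbf X_A)=n\mathbf I$.

**Theorem 3.** *Assume (C0) and (2), and let $N\to\infty$ and $m/\log N\to\infty$. For this design and every $t>0$,*

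$$\limsup_{n\to\infty}\Pr\Big(\widehat L_{\mathscr A}-\widehat L_A\le t\,\frac{s}{\sqrt n}\Big)\le Ct. \tag{3}$$

*Consequently:*

1. *If $s^2/n$ is bounded away from zero, the conclusion of Theorem 1 fails.*
2. *If $C_n\log p=o(s/\sqrt n)$, then $\mathrm{BIC}^{\mathrm H}(A)<\mathrm{BIC}^{\mathrm H}(\mathscr A)$ with probability tending to one, however strong the signals are.*

**Remark 2.** The remaining columns of $\mathbf X$ play no role. If they are filled with independent random signs and $J_n\log p=o(n)$, then (C1) holds with probability tending to one.

## IV. Tuning Parameter Calibration

### A. The criteria of Gu and Zou

Let $\mu_n=1+n^{-1}\sum_i|\varepsilon_i|$.

**Theorem 4.** *Assume (C0), (C1), $J_n^2\log p=o(n)$ and $C_n\to\infty$.*

1. *If $C_n\log p=o(B_n)$, then $\mathrm{BIC}^{\mathrm H}$ is selection consistent.*
2. *If $\mu_nC_n\log p=o_P(B_n)$, then $\mathrm{BIC}^{\mathrm{HL}}$ is selection consistent.*
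3. *Let $J_n=J$ be fixed. Then $\mathrm{BIC}^{\mathrm{HL}}$ is selection consistent for every fixed $\beta^*$ with $1\le s\le J$ if and only if $\mu_nC_n\log p=o_P(n)$.*

**Remark 3.** Take $C_n=\log\log n$, $\log p=O(n^{\gamma_1})$ and $J_n=O(n^{\gamma_2})$ with $\gamma_1+2\gamma_2<1$, as in Remark 3 of [1]. Part 1 then allows every $s\le J_n$. It also weakens the signal condition from $n\theta^2\gg\max(J_n,C_n)\log p$ to $n\theta^2\gg C_n\log p$.

In [1] the criteria are evaluated at penalized estimates. Such a value is at least the refitted value, with equality at the oracle estimator. Parts 1 and 2 therefore apply to any solution path that contains the oracle estimator with probability tending to one.

**Remark 4.** A first moment is not necessary for $\mathrm{BIC}^{\mathrm{HL}}$. For Cauchy errors $\mu_n=O_P(\log n)$, so the cost is one logarithm. If $\Pr(|\varepsilon|>t)\asymp t^{-a}$ with $a<1$, then $\mu_n$ is of exact order $n^{1/a-1}$ in probability. When $C_n\log p=n^{o(1)}$, the condition in part 3 thus holds exactly when $a>1/2$.

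### B. A criterion for nearly linear sparsity

Assume $n$ is even, discarding one observation if necessary, and put $n'=n/2$. Independently of the data, draw a uniform permutation $\pi$ of $\{1,\dots,n'\}$ and independent standard normal variables $\zeta_i$. Set

$$\tilde y_i=y_i-y_{n'+\pi(i)}+\zeta_i,\qquad \tilde{\mathbf x}_i=\mathbf x_i-\mathbf x_{n'+\pi(i)}.$$

Given $\pi$, the errors $e_i=\tilde y_i-\tilde{\mathbf x}_i^{\mathrm T}\beta^*$ are i.i.d. Whatever $F$ is, they have a symmetric, continuous and positive density.

Averaging the median check loss over a continuum of intercepts gives Huber's loss,

$$H(t)=\int_{-1}^1\rho_{1/2}(t-a)\,da-\tfrac12,\qquad \psi(t)=H'(t)=\max\{-1,\min(t,1)\}.$$

Let $\widetilde L(\beta)=\sum_{i\le n'}H(\tilde y_i-\tilde{\mathbf x}_i^{\mathrm T}\beta)$, and let $\widetilde L_A$ be its minimum subject to $\beta_{A^c}=0$. Define

$$\mathrm{BIC}^{\mathrm S}(A)=\frac{\widetilde L_A}{n}+|A|\frac{C_n\log p}{n}.$$

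For global statements we use a small-ball condition in the sense of [21]. It is related to the spreadness condition of [22].

**(C2)** There is a constant $\nu>0$ such that $n^{-1}\sum_i\min\{(a+\mathbf x_i^{\mathrm T}\Delta)^2,1\}\ge\nu$ for every $a\in\mathbb R$ and every unit vector $\Delta$ with at most $2J_n$ nonzero entries.

**Theorem 5.** *Let $F$ be any distribution on $\mathbb R$.*

1. *Let $A\supset\mathscr A$ be nonrandom, with $q=|A\setminus\mathscr A|\ge1$ fixed, and assume (C1) for the columns in $A$. If $s\log n=o(n)$, then*

$$\frac{2\Pr(|e_1|<1)}{\mathbb E\,\psi(e_1)^2}\big(\widetilde L_{\mathscr A}-\widetilde L_A\big)\ \xrightarrow{d}\ \chi_q^2 .$$

2. *Assume (C1), (C2), $J_n\log p=o(n)$, $C_n\to\infty$ and*

$$C_n\log p=o\big(\min\{n\theta^2,\ n/s\}\big).$$

*Then $\mathrm{BIC}^{\mathrm S}$ is selection consistent.*

**Remark 5.** Part 1 applies to the designs of Theorem 3. In part 2 the signal condition is optimal up to a factor that may diverge arbitrarily slowly. Indeed, by Fano's inequality, consistent selection uniformly over supports requires $n\theta^2\gtrsim\log p$ even for normal errors.

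## V. Optimization

The minimizer of $\mathrm{BIC}^{\mathrm S}$ can be found without searching over subsets. We use the local linear approximation [29] for a capped $L_1$ penalty. The contraction argument behind it is that of [19], [20]. The new input is a bound on the oracle score at nearly linear sparsity.

**Algorithm 1.** Put $\lambda=C_n^{1/4}\sqrt{\log p/n}$, $\lambda'=\sqrt{C_n\log p/n}$ and $A_0=\emptyset$. For $t=0,1,\dots$, compute

$$\beta^{(t)}\in\arg\min_\beta\ \widetilde L(\beta)+n\lambda\sum_{j\notin A_t}|\beta_j|,\qquad A_{t+1}=\{j:|\beta_j^{(t)}|>\lambda'\}.$$

**Theorem 6.** *Assume the conditions of Theorem 5(2) and $s=o(J_n)$. With probability tending to one, $A_t=\mathscr A$ for all $t>\log_2s$.*

## VI. Discussion

Under (C0) and (C1), and for levels whose sum is not an integer, the chi-square approximation for CQR is valid for all designs exactly when $s^2=o(n)$. For $\mathrm{BIC}^{\mathrm H}$, the positive and negative results differ by powers of $C_n\log p$. They locate the threshold at $\sqrt n$ up to logarithms when $p$ is polynomial in $n$ and $C_n$ grows slowly, but they leave a gap when $p$ is exponential. Theorem 3 compares refitted models, and it does not assert that a given penalized path visits the larger one.

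The new criterion is randomized and is not scale invariant. We claim the right rates for it, but not the efficiency constant of CQR. The design in Theorem 3 does not satisfy (C2), and whether the parity effect can occur under (C2) remains open.

## VII. Proofs

We write $\|\cdot\|$ for the Euclidean norm, $\|Z\|_{\psi_2}=\inf\{t>0:\mathbb E e^{Z^2/t^2}\le2\}$, and $\ell(t)=\min(t^2,|t|)$. Standard concentration and chaining results are used in the forms given in [24].

### A. An expansion of the fitted scores

Let $V\subset W$ be subspaces of $\mathbb R^n$ with $\mathbf 1\in V$, and let $P_V,P_W$ be their projectors. Write $W\ominus V=W\cap V^\perp$, $r=\dim W$ and $h=\max_i(P_W)_{ii}$. Then $\|w\|_\infty\le\sqrt h\|w\|$ for $w\in W$. If $W$ is spanned by $(\mathbf 1,\mathbf X_A)$ and (C1) holds, then $h\le Cr/n$. Condition (C0) is in force in Sections VII-A to VII-C.

For $d=(d_1,\dots,d_K)\in W^K$, define

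$$\mathcal L(d)=\sum_{i,k}\big\{\rho_{\tau_k}(\varepsilon_i-\alpha_k^*-d_{ik})-\rho_{\tau_k}(\varepsilon_i-\alpha_k^*)\big\}.$$

For $v\in W\ominus V$, define the convex profile loss

$$\Pi(v)=\min\{\mathcal L(d):d_k=v+g+\delta_k\mathbf 1,\ g\in V,\ \delta\in\mathbb R^K\}.$$

The set of minimizers is compact and convex. Let $d(v)$ be its lexicographically smallest element. By optimality, there are subgradients $a_{ik}\in\partial\rho_{\tau_k}(\varepsilon_i-\alpha_k^*-d_{ik}(v))$ such that

$$\mathbf 1^{\mathrm T}a_k=0\ \text{ for each }k,\qquad \sum_ka_k\perp V. \tag{4}$$

We take the choice of least norm. Then $G(v)=-P_{W\ominus V}\sum_ka_k$ is a subgradient of $\Pi$ at $v$. Put $\xi_{ik}=\tau_k-I(\varepsilon_i<\alpha_k^*)$.

Fix $v$ and a finite set of real numbers. The *cut points* of observation $i$ are these numbers together with the $K$ fitted thresholds $\alpha_k^*+d_{ik}(v)$. If $\varepsilon_i$ is a cut point, its *cell* is $\{\varepsilon_i\}$. Otherwise its cell is the maximal open interval that contains $\varepsilon_i$ and no cut point. Let $\mathscr G$ be the $\sigma$-field generated by $d(v)$ and all the cells.

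**Lemma 1.** *Let $\phi$ be bounded and measurable. Almost surely, $\mathbb E\{\phi(\varepsilon_i)\mid\mathscr G\}$ equals the $F$-average of $\phi$ over the cell of $\varepsilon_i$ when that cell is an interval, and equals $\phi(\varepsilon_i)$ otherwise.*

*Proof.* Fix all errors except $\varepsilon_i$, and suppose that its cell is an interval. Moving $\varepsilon_i$ within this interval changes the objective only by a constant in a neighborhood of $d(v)$. By convexity, being the lexicographically smallest minimizer is a local property. Hence $d(v)$ and all the cells are unchanged.

The intervals that arise as $\varepsilon_i$ varies are therefore disjoint or equal, so there are countably many. Every $\mathscr G$-measurable variable is constant on each of them. Its integral against $\phi\,dF$ is thus unchanged if $\phi$ is replaced by its average on each interval. Integrating over the other errors proves the claim. □

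**Lemma 2.** *There is a constant $C_1$ with the following property. Fix $v\in W\ominus V$ and $x\ge1$. If $\Gamma^2\ge C_1(r+x+\|v\|^2)$ and $h\Gamma^2\le1$, then with probability at least $1-2e^{-x}$,*

$$\|d(v)\|\le\Gamma\qquad\text{and}\qquad\inf_{W^K}\mathcal L\ge-C\Gamma^2 .$$

*Proof.* See the Appendix. □

**Lemma 3.** *There are constants $c_1,\gamma_0>0$ with the following property. Fix $v\in W\ominus V$, a unit vector $u\in\mathbb R^n$, a number $\gamma\in(0,\gamma_0]$, and $\Gamma$ with $h\Gamma^2\le c_1$. Let*

$$R_k(u)=u^{\mathrm T}\{a_k-\xi_k+f_kd_k(v)\}.$$

*On the event $\mathscr E=\{\|d(v)\|\le\Gamma\}$,*

$$|R_k(u)|\le S+C_\gamma\sqrt h\,\Gamma\,(\|v\|+T),$$

*where $S,T\ge0$ are random variables with $\|S\|_{\psi_2}+\|T\|_{\psi_2}\le C$ and $\mathbb ES^2\le C\gamma$. Among the constants, only $C_\gamma$ depends on $\gamma$.*

*Proof.* Choose $\gamma_0$ so that the intervals $[\tau_l-2\gamma_0,\tau_l+2\gamma_0]$ are disjoint subsets of $(0,1)$ and $f$ is positive on their preimages under $F$. Write $d=d(v)$, $D_i=\max_l|d_{il}|$ and $\Psi(u)=\sum_i|u_i|D_i^2$.

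*Step 1: the fitted signs as conditional expectations.* Fix $k$ and put

$$U_i=\frac{F(\varepsilon_i)-\tau_k}{\gamma},\qquad z_i=\frac{F(\alpha_k^*+d_{ik})-\tau_k}{\gamma},\qquad I_i=I(|U_i|<1).$$

Let $b_i=\operatorname{sgn}(U_i-z_i)$ and $b_i^0=\operatorname{sgn}(U_i)$. We have $\Pr(I_i=1)=2\gamma$, and $U_i$ is uniform on $(-1,1)$ given $I_i=1$. Take $F^{-1}(\tau_k\pm\gamma)$ as the fixed cut points, and define

$$S_1=\mathbb E\Big(\sum_iu_iI_iU_i\,\Big|\,\mathscr G\Big),\quad S_2=\mathbb E\Big(\sum_i|u_i|I_i(1-3U_i^2)\,\Big|\,\mathscr G\Big),\quad S_3=\sum_iu_iI_ib_i^0 .$$

Each sum has independent centered terms bounded by $2|u_i|$. By the inequalities of Hoeffding and Jensen, $\|S_j\|_{\psi_2}\le C$ and $\mathbb ES_j^2\le C\gamma$.

Call $i$ *regular* if $|F(\alpha_l^*+d_{il})-\tau_l|\le\gamma/2$ for every $l$. Any other index has $D_i\ge c\gamma$. Hence the irregular indices contribute $O_\gamma(\Psi(u))$ to any sum whose $i$th term is $O_\gamma(|u_i|)$.

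Let $i$ be regular. If $I_i=0$, then $a_{ik}=\xi_{ik}$. If $I_i=1$ and $U_i\ne z_i$, the cell is $(-1,z_i)$ or $(z_i,1)$ on the scale of $U_i$. In that case Lemma 1 gives

$$\mathbb E(I_iU_i\mid\mathscr G)=\frac{z_i+b_i}{2},\qquad \mathbb E\{I_i(1-3U_i^2)\mid\mathscr G\}=-z_i^2-b_iz_i, \tag{5}$$

while $a_{ik}-\xi_{ik}=(b_i-b_i^0)/2$. Let $\Theta$ be the sum of $|u_i|$ over the regular indices with $U_i=z_i$. The first identity in (5) yields

$$u^{\mathrm T}(a_k-\xi_k)=S_1-\tfrac12S_3-\tfrac12\sum_iu_iI_iz_i+O(\Theta)+O_\gamma(\Psi(u)). \tag{6}$$

The second identity controls $\Theta$. At a regular index with $U_i=z_i$, we have $1-3U_i^2\ge1/4$ and $b_i^0z_i\ge0$. At every index, $b_iz_i\le b_i^0z_i$. Therefore

$$\tfrac14\Theta\le S_2+\sum_i|u_i|I_ib_i^0z_i+O_\gamma(\Psi(u)). \tag{7}$$

By (C0), $z_i=f_kd_{ik}/\gamma+O_\gamma(d_{ik}^2)$. Define vectors $w'$ and $w''$ by $w_i'=u_i(I_i-2\gamma)$ and $w_i''=|u_i|I_ib_i^0$. Substituting into (6) and (7) gives

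$$|R_k(u)|\le S+C_\gamma\{|d_k^{\mathrm T}w'|+|d_k^{\mathrm T}w''|+\Psi(u)\},$$

where $S=C(|S_1|+|S_2|+|S_3|)$.

Put $T_0=h^{-1/2}(\|P_Ww'\|+\|P_Ww''\|)$. Each of these two norms has second moment at most $h$, and it changes by at most $2|u_i|\sqrt h$ when $\varepsilon_i$ changes. The bounded differences inequality gives $\|T_0\|_{\psi_2}\le C$. Since $d_k\in W$, on $\mathscr E$ we have

$$|R_k(u)|\le S+C_\gamma\{\sqrt h\,\Gamma\,T_0+\Psi(u)\}. \tag{8}$$

*Step 2: a bound on $\Psi$.* Let $\bar v=\sqrt h\|v\|$, and define

$$Y_i=(D_i-2\bar v)_+I(\mathscr E),\qquad y_*=\max_i\|Y_i\|_{\psi_2},\qquad Y(u)=\Big(\sum_iu_i^2Y_i^2\Big)^{1/2}.$$

Here $y_*<\infty$ because $Y_i\le\Gamma$. By convexity, $\|Y(u)\|_{\psi_2}\le y_*$ for every unit $u$. On $\mathscr E$, the Cauchy–Schwarz inequality gives

$$\Psi(u)\le\Gamma\{2\bar v+Y(u)\}. \tag{9}$$

Let $u^{(0)}=\mathbf 1/\sqrt n$, and let $u^{(i)}$ be the normalized $i$th column of $P_V$. By (4),

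$$f_ku^{(0)\mathrm T}d_k=u^{(0)\mathrm T}\xi_k+R_k(u^{(0)}),\qquad \sum_kf_ku^{(i)\mathrm T}d_k=\sum_k\{u^{(i)\mathrm T}\xi_k+R_k(u^{(i)})\}.$$

Each difference $d_k-d_l$ is a multiple of $u^{(0)}$, so these equations bound every $|u^{(i)\mathrm T}d_k|$. Also $d_k=v+P_Vd_k$, so $|d_{ik}|\le\bar v+\sqrt h\,|u^{(i)\mathrm T}d_k|$. Apply (8) and (9) with $\gamma=\gamma_0$. On $\mathscr E$ we obtain

$$D_i\le\bar v+\sqrt h\,T_i'+C\sqrt h\,\Gamma\,\{\bar v+Y(u^{(0)})+Y(u^{(i)})\},$$

where $T_i'\ge0$ and $\|T_i'\|_{\psi_2}\le C$.

Choose $c_1$ so that the factor $C\sqrt h\,\Gamma$ is at most $1/4$. Then $y_*\le C\sqrt h+y_*/2$, and hence $y_*\le C\sqrt h$. The lemma follows from (8) and (9), with $T=T_0+Y(u)/\sqrt h$. □

For a unit vector $u\in W\ominus V$, we have $u^{\mathrm T}d_k(v)=u^{\mathrm T}v$. Writing $\xi=\sum_k\xi_k$, we get

$$u^{\mathrm T}G(v)=f_+u^{\mathrm T}v-u^{\mathrm T}\xi-\sum_kR_k(u). \tag{10}$$

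**Lemma 4.** *There are constants $c_2$ and $C_2$ with the following property. Let $q=\dim(W\ominus V)\ge1$, $x\ge q$, $\omega^2\ge C_2x$ and $h(r+\omega^2)\le c_2$. With probability at least $1-Ce^{-x}$,*

$$\Pi(v)-\Pi(0)\ge\tfrac12f_+\,\omega\,(\|v\|-3\omega)\qquad\text{for all }v\in W\ominus V.$$

*Proof.* Let $\mathcal N$ be a $1/4$-net of the unit sphere of $W\ominus V$, with at most $9^q$ points. Take $\Gamma^2=C_1(r+6x+\omega^2)$. Apply Lemmas 2 and 3 and equation (10) at deviation level $6x$, for every $v_0\in\{0\}\cup\omega\mathcal N$ and every $u\in\mathcal N$. By a union bound, with probability at least $1-Ce^{-x}$, all these $v_0$ satisfy

$$\|G(v_0)-f_+v_0\|\le C\sqrt x+C\sqrt h\,\Gamma\,\omega\le f_+\omega/4 .$$

The last inequality holds when $C_2$ is large and $c_2$ is small.

Given $v$, choose $v_0\in\omega\mathcal N$ with $v_0^{\mathrm T}v\ge\frac34\omega\|v\|$. Two subgradient inequalities give

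$$\begin{aligned}\Pi(v)-\Pi(0)&\ge G(0)^{\mathrm T}v_0+G(v_0)^{\mathrm T}(v-v_0)\\&\ge f_+\Big\{-\tfrac14\omega^2+\tfrac34\omega\|v\|-\omega^2-\tfrac14\omega(\|v\|+\omega)\Big\},\end{aligned}$$

which is the claim. □

### B. Proofs of Theorems 1–3

*Proof of Theorem 1.* Let $V$ and $W$ be spanned by $(\mathbf 1,\mathbf X_{\mathscr A})$ and $(\mathbf 1,\mathbf X_A)$. Then $hr\to0$ and $\widehat L_{\mathscr A}-\widehat L_A=\Pi(0)-\min\Pi$. Identify $W\ominus V$ isometrically with $\mathbb R^q$. Since $h\to0$, Lindeberg's theorem gives $Z_n=P_{W\ominus V}\,\xi\xrightarrow{d}N(0,\sigma^2\mathbf I_q)$.

Fix $v$. In Lemma 2, let $x\to\infty$ so slowly that $h\Gamma^2\to0$. In Lemma 3, let first $n\to\infty$ and then $\gamma\to0$. Equation (10) then gives

$$G(v)=f_+v-Z_n+o_P(1).$$

By convexity, $\Pi(v)-\Pi(0)$ lies between the left and right Riemann sums of $t\mapsto G(tv)^{\mathrm T}v$ on any grid of $[0,1]$. Hence

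$$\Pi(v)-\Pi(0)=\tfrac12f_+\|v\|^2-Z_n^{\mathrm T}v+o_P(1).$$

By the convexity lemma [23], this holds uniformly on compact sets and the minimizers of $\Pi$ are $O_P(1)$. Thus $\Pi(0)-\min\Pi=\|Z_n\|^2/(2f_+)+o_P(1)$. □

*Proof of Theorem 2.* For $A\ne\mathscr A$, let $V$ and $W$ be spanned by $(\mathbf 1,\mathbf X_{A\cap\mathscr A})$ and $(\mathbf 1,\mathbf X_{A\cup\mathscr A})$. Then $q=\mathrm{FN}+\mathrm{FP}$. Apply Lemma 4 with

$$x=3q\log p,\qquad \omega^2=C_2x+\Lambda\cdot\mathrm{FN}.$$

Its condition holds for small $c$, because $h(r+\omega^2)\le C(J_n^2\log p+sJ_n\Lambda)/n$. At most $p^q$ models have a given value of $q$. The total failure probability is therefore at most $C\sum_{q\ge1}p^{-2q}\le C/p^2$.

Let $\hat\beta^A$ be a CQR fit on $A$, and let $v=P_{W\ominus V}\mathbf X(\hat\beta^A-\beta^*)$. Then $\widehat L_A-\widehat L_{\mathscr A}\ge\Pi(v)-\Pi(0)$. In the expansion of $v$ in the columns that span $W$, each column $j\in\mathscr A\setminus A$ has coefficient $-\beta_j^*$. So (C1) gives $\|v\|^2\ge\kappa n\theta^2\,\mathrm{FN}$, and

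$$\widehat L_A-\widehat L_{\mathscr A}\ge\tfrac12f_+\Big\{\mathrm{FN}\big(\sqrt{\kappa n\theta^2\Lambda}-3\Lambda\big)-9C_2(\mathrm{FN}+\mathrm{FP})\log p\Big\}.$$

Since $\log p\le\Lambda\le cn\theta^2$, this implies (1) when $c$ is small. □

*Proof of Theorem 3.* The observations form $N$ blocks of size $m$. Let $w\in\{\pm1\}^N$ be the Hadamard column in $A\setminus\mathscr A$. On block $j$, a fit under $\mathscr A$ has deviations $d_{jk}=\delta_k+g_j$, where

$$\sum_jg_j=\sum_jw_jg_j=0.$$

Let $F_j$ be the empirical distribution function of the errors in block $j$, and let $E_j=\sqrt m\,\|F_j-F\|_\infty$. The Dvoretzky–Kiefer–Wolfowitz inequality gives $\Pr(E_j>t)\le2e^{-2t^2}$.

*Step 1: the intercepts.* The contribution of block $j$ and level $k$ to $\mathcal L$ is

$$m\int_0^{d_{jk}}\{F_j(\alpha_k^*+t)-\tau_k\}\,dt\ \ge\ 2cm\,\ell(d_{jk})-\sqrt m\,E_j|d_{jk}|.$$

With probability tending to one, $\max_jE_j\le c\sqrt m$. The right side is then at least $cm\,\ell(d_{jk})-CE_j^2$. Since $\mathcal L\le0$ at the fit,

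$$N^{-1}\sum_{j,k}\ell(d_{jk})=O_P(1/m). \tag{11}$$

Almost surely, each block has at most one zero residual at each level. So (4) gives $N^{-1}\sum_jF_j(\alpha_k^*+d_{jk})=\tau_k+O(1/m)$. Write

$$F_j(\alpha_k^*+t)-\tau_k=\{F_j(\alpha_k^*)-\tau_k\}+f_kt+O(\ell(t))+m^{-1/2}O_{jk}(t),$$

where $O_{jk}(t)$ is the increment of $\sqrt m(F_j-F)$ from $\alpha_k^*$ to $\alpha_k^*+t$.

Asymptotic equicontinuity and the tail bound for $E_j$ show that $\mathbb E\sup_{|t|\le m^{-1/4}}|O_{jk}(t)|\to0$. By (11), only an $o_P(1)$ fraction of the blocks have $|d_{jk}|>m^{-1/4}$. On these blocks we use $|O_{jk}|\le2E_j$ and the Cauchy–Schwarz inequality. Thus $N^{-1}\sum_j|O_{jk}(d_{jk})|=o_P(1)$. Averaging the expansion over $j$ and using $\sum_jg_j=0$, we get

$$\delta_k=O_P(n^{-1/2}+m^{-1})+o_P(m^{-1/2})=o_P(m^{-1/2}). \tag{12}$$

*Step 2: parity.* For $\delta\in\mathbb R^K$, consider the loss of block $j$ as a function of its block effect,

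$$g\mapsto\sum_{i\in\text{block }j}\sum_k\rho_{\tau_k}(\varepsilon_i-\alpha_k^*-\delta_k-g).$$

Every slope of this function belongs to $\mathbb Z-m\sum_k\tau_k$. By (2), every slope has absolute value at least $\eta$. The function therefore has a unique minimizer $\hat g_j(\delta)$, and it exceeds its minimum by at least $\eta|g-\hat g_j(\delta)|$. Model $A$ leaves all block effects free. Hence, at the fitted $\delta$,

$$\widehat L_{\mathscr A}-\widehat L_A\ge\eta\sum_j|g_j-\hat g_j(\delta)|\ge\eta\,|Q(\delta)|,\qquad Q(\delta)=\sum_jw_j\hat g_j(\delta). \tag{13}$$

*Step 3: the size of $Q$.* The minimizer $\hat g_j(\delta)$ is a fixed order statistic of the numbers $\varepsilon_i-\alpha_k^*-\delta_k$. It is therefore 1-Lipschitz in $\delta$ for the maximum norm. Pair each block having $w_j=1$ with a block having $w_j=-1$. Then $Q$ is a sum of $N/2$ independent, symmetric, 2-Lipschitz processes. Hoeffding's inequality and Dudley's bound give

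$$\mathbb E\sup_{\|\delta\|_\infty\le b}|Q(\delta)-Q(0)|\le Cb\sqrt N .$$

By (12), the fitted $\delta$ satisfies $Q(\delta)=Q(0)+o_P(\sqrt{N/m})$.

The event $\{\sqrt m\,\hat g_j(0)\le t\}$ is the event that $\sum_{i,k}I(\varepsilon_i\le\alpha_k^*+t/\sqrt m)$, summed over the block, exceeds $m\sum_k\tau_k$. By the central limit theorem, $\sqrt m\,\hat g_j(0)\xrightarrow{d}N(0,\sigma^2/f_+^2)$. So for large $m$, each of the $N/2$ terms of $\sqrt m\,Q(0)$ puts mass at most $1-c$ on any interval of length one. The Kolmogorov–Rogozin inequality [25] then bounds the mass of their sum on any interval of length $b\ge1$ by $Cb/\sqrt N$. Since $\sqrt{N/m}=N/\sqrt n$ and $s\sim N$, (13) gives (3).

Part 1 follows because $\Pr(\chi_1^2\le t)$ is of order $\sqrt t$ as $t\downarrow0$, which is incompatible with (3). Part 2 follows by letting $t\downarrow0$ in (3). □

### C. Proof of Theorem 4

For part 1, apply (1) with $\Lambda=2KC_n\log p$. This gives

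$$nK\{\mathrm{BIC}^{\mathrm H}(A)-\mathrm{BIC}^{\mathrm H}(\mathscr A)\}\ge\{KC_n\,\mathrm{FN}+(KC_n-C)\,\mathrm{FP}\}\log p,$$

which is positive for all $A\ne\mathscr A$ when $n$ is large.

Let $L^*=\sum_{i,k}\rho_{\tau_k}(\varepsilon_i-\alpha_k^*)$. Lemma 2 with $x=\log n$ gives $0\le L^*-\widehat L_{\mathscr A}=o_P(n)$. We have $cn\mu_n-Cn\le L^*\le Cn\mu_n$, and the law of large numbers gives $L^*\ge cn$ with probability tending to one. Hence, with probability tending to one,

$$cn\mu_n\le\widehat L_{\mathscr A}\le Cn\mu_n. \tag{14}$$

For part 2, choose a nonrandom $\Lambda=o(B_n)$ with $\mu_nC_n\log p=o_P(\Lambda)$. Both terms on the right of (1) are then $o(n)$, uniformly in $A$. By (1), (14) and the mean value theorem,

$$n\log\frac{\widehat L_A}{\widehat L_{\mathscr A}}\ge\frac{c\Lambda}{\mu_n}\,\mathrm{FN}-C\log p\cdot\mathrm{FP}.$$

Adding the penalty difference $(\mathrm{FP}-\mathrm{FN})C_n\log p$ makes this positive for every $A\ne\mathscr A$.

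In part 3, $B_n\asymp n$, so sufficiency follows from part 2. Suppose that the condition fails. Then for some $b>0$, we have $\Pr(\mu_nC_n\log p\ge bn)\ge b$ along a subsequence. Let $\beta^*$ have a single nonzero entry $\theta$. Since $\widehat L_\emptyset\le L^*+KMn\theta$, (14) shows that

$$\log(\widehat L_\emptyset/\widehat L_{\mathscr A})\le C\theta/\mu_n$$

with probability tending to one. Fix $\theta<b/C$. The empty model is then preferred to $\mathscr A$ with probability at least $b-o(1)$ along the subsequence. □

### D. Proofs of Theorems 5 and 6

From now on $F$ is arbitrary. Let $\widetilde{\mathbf X}$ have rows $\tilde{\mathbf x}_i^{\mathrm T}$, and let $\mathcal I=\{i:|e_i|\le1/4\}$.

**Lemma 5.** *Assume (C1).*

1. *Fix $A$ with $1\le|A|\le2J_n$. The eigenvalues of $\widetilde{\mathbf X}_A^{\mathrm T}\widetilde{\mathbf X}_A$ are at most $2n/\kappa$. They are at least $\kappa n/2$, except with probability $|A|e^{-cn/|A|}$.*
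2. *Assume also (C2) and $J_n\log p=o(n)$. With probability tending to one,*

$$\sum_{i\in\mathcal I}\min\{(\tilde{\mathbf x}_i^{\mathrm T}\Delta)^2,1\}\ge cn$$

*for all unit vectors $\Delta$ with at most $2J_n$ nonzero entries. If $s=o(J_n)$, this also holds for all unit vectors with $\|\Delta\|_1\le5\sqrt s$.*

*Proof.* See the Appendix. □

We also use a consequence of the matrix Bernstein inequality [26]. Let $W$ be a subspace whose projector has diagonal entries at most $h$, and let $\mathbf B$ be diagonal with i.i.d. Bernoulli entries. For $0<t\le1$,

$$\Pr\{\|P_W(\mathbf B-\mathbb E\mathbf B)P_W\|_{\mathrm{op}}>t\}\le2\dim(W)\,e^{-ct^2/h}. \tag{15}$$

**Lemma 6.** *Let $A\supset\mathscr A$, and condition on a pairing for which the eigenvalue bounds of Lemma 5(1) hold. Outside an event of probability at most $Cne^{-cn/|A|}$, the minimizer $\tilde\beta^A$ of $\widetilde L$ on $A$ is unique and $\|\widetilde{\mathbf X}(\tilde\beta^A-\beta^*)\|_\infty<1/4$. Outside the same event, for any fixed unit vectors $w$ and $u$, the variables*

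$$\sqrt n\,w^{\mathrm T}(\tilde\beta^A-\beta^*)\qquad\text{and}\qquad u^{\mathrm T}\psi(\tilde{\mathbf y}-\widetilde{\mathbf X}\tilde\beta^A)$$

*coincide with odd $C$-Lipschitz functions of a standard normal vector $Z$. These functions have $\psi_2$-norm at most $C$.*

*Proof.* Write $e_i$ as the increasing quantile transform of a standard normal $Z_i$, and let $\bar e_i$ be $e_i$ clipped to $[-2,2]$. The density of $e_i$ is symmetric and bounded below on this interval. So $\bar e_i$ is an odd $C$-Lipschitz function of $Z_i$.

Let $\mathcal K=\{\Delta\in\mathbb R^A:\|\widetilde{\mathbf X}_A\Delta\|_\infty\le1/4\}$, and define

$$M_Z(\Delta)=\sum_iH(\bar e_i-\tilde{\mathbf x}_{iA}^{\mathrm T}\Delta).$$

On $\mathcal K$, clipping does not change any of the scores $\psi(e_i-\tilde{\mathbf x}_{iA}^{\mathrm T}\Delta)$.

Let $\Omega$ be the set of $Z$ for which $\sum_{i\in\mathcal I}\tilde{\mathbf x}_{iA}\tilde{\mathbf x}_{iA}^{\mathrm T}\succeq cn\mathbf I$. This set is symmetric. By (15), for small $c$ its complement has probability at most $2|A|e^{-cn/|A|}$. For $Z\in\Omega$, the function $M_Z$ is $cn$-strongly convex on $\mathcal K$. Let $\Delta_Z$ be its minimizer there. By symmetry, $\Delta_{-Z}=-\Delta_Z$.

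For $Z,Z'\in\Omega$, strong convexity and the two first-order conditions give

$$\begin{aligned}cn\|\Delta_{Z'}-\Delta_Z\|^2&\le\{\nabla M_Z(\Delta_{Z'})-\nabla M_{Z'}(\Delta_{Z'})\}^{\mathrm T}(\Delta_{Z'}-\Delta_Z)\\&\le C\sqrt n\,\|Z-Z'\|\,\|\Delta_{Z'}-\Delta_Z\|.\end{aligned}$$

Thus $\sqrt n\,\Delta_Z$ and $\psi(\bar e-\widetilde{\mathbf X}_A\Delta_Z)$ are odd and $C$-Lipschitz on $\Omega$.

A real odd Lipschitz function on $\Omega$ has an odd extension to $\mathbb R^{n'}$ with the same Lipschitz constant: take the odd part of its McShane extension. The extension has mean zero, so Gaussian concentration bounds its $\psi_2$-norm.

Apply this to each $\tilde{\mathbf x}_{iA}^{\mathrm T}\Delta_Z$, whose Lipschitz constant is at most $C\sqrt{|A|/n}$. Except with probability $Cne^{-cn/|A|}$, all of them are smaller than $1/4$ in absolute value. Then $\Delta_Z$ is interior to $\mathcal K$. By convexity and local strong convexity, it equals $\tilde\beta^A-\beta^*$ and this minimizer is unique. □

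*Proof of Theorem 5(1).* Condition on a pairing as in Lemma 6. Let $V$ and $W$ be the column spaces of $\widetilde{\mathbf X}_{\mathscr A}$ and $\widetilde{\mathbf X}_A$, so that $h\le Cs/n$. Let $d^V$ and $d^W$ be the two vectors of fitted deviations $\widetilde{\mathbf X}(\tilde\beta-\beta^*)$. By Lemma 6, with probability tending to one both have maximum norm at most $b_n=C\sqrt{s\log n/n}$, and $b_n\to0$.

Let $\mathbf B^-,\mathbf B^0,\mathbf B^+$ be diagonal, with entries $I(|e_i|<1-b_n)$, $I(|e_i|<1)$ and $I(|e_i|\le1+b_n)$. Put $p_0=\Pr(|e_1|<1)$. By (15), uniformly over diagonal $\mathbf B$ between $\mathbf B^-$ and $\mathbf B^+$,

$$\|P_W\mathbf BP_W-p_0P_W\|_{\mathrm{op}}=o_P(1). \tag{16}$$

On the segment from $d^W$ to $d^V$, the increments of $\psi(e-d)$ are given by such matrices. Also $P_W\psi(e-d^W)=0$. Hence

$$\widetilde L_{\mathscr A}-\widetilde L_A=\{\tfrac12p_0+o_P(1)\}\|d^V-d^W\|^2,\qquad \|P_W\psi(e-d^V)\|=\{p_0+o_P(1)\}\|d^V-d^W\|.$$

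Since $P_V\psi(e-d^V)=0$, it follows that

$$\widetilde L_{\mathscr A}-\widetilde L_A=\frac{1+o_P(1)}{2p_0}\,\|P_{W\ominus V}\,\psi(e-d^V)\|^2 .$$

By Lindeberg's theorem, $P_{W\ominus V}\psi(e)$ is asymptotically normal with covariance $\mathbb E\psi(e_1)^2\,\mathbf I_q$. It remains to show that $u^{\mathrm T}\{\psi(e-d^V)-\psi(e)\}=o_P(1)$ for each unit $u\in W\ominus V$.

By Lemma 6, with probability tending to one this variable agrees with an odd $C$-Lipschitz function $\phi(Z)$. Partition the event on which it does so, and on which the bounds above hold, according to which residuals lie in $(-\infty,-1]$, $(-1,1)$ and $[1,\infty)$. On each of these finitely many parts, the normal equations make $\phi$ an affine function of $\bar e$. Its gradient with respect to $\bar e$ is

$$(\mathbf B-\mathbf B^0)u-\mathbf B(P_V\mathbf BP_V)^{-1}P_V\mathb Bu,$$

where $\mathbf B$ is diagonal with entries $I(|e_i-d_i^V|<1)$ and the inverse is taken on $V$. Now

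$$\|(\mathbf B-\mathbf B^0)u\|^2\le u^{\mathrm T}(\mathbf B^+-\mathbf B^-)u=o_P(1),$$

and, because $P_Vu=0$,

$$\mathbb E\|P_V\mathbf B^0u\|^2=\mathbb E\|P_V(\mathbf B^0-p_0\mathbf I)u\|^2\le h.$$

Together with (16), these bounds show that $\|\nabla\phi(Z)\|=o_P(1)$. This gradient is bounded and $\mathbb E\phi=0$. The Gaussian Poincaré inequality therefore gives $\mathbb E\phi^2\le\mathbb E\|\nabla\phi\|^2\to0$. □

*Proof of Theorem 5(2).* Write $\beta^o=\tilde\beta^{\mathscr A}$ and $\lambda_0=C\sqrt{\log p/n}$. By Lemmas 5 and 6 and a union bound, with probability tending to one,

$$\|\nabla\widetilde L(\beta^o)\|_\infty\le n\lambda_0,\qquad\|\beta^o-\beta^*\|_\infty\le\lambda_0. \tag{17}$$

The gradient vanishes on $\mathscr A$, and the residuals indexed by $\mathcal I$ lie in $[-1/2,1/2]$.

Let $\mathcal B(\Delta)=\widetilde L(\beta^o+\Delta)-\widetilde L(\beta^o)-\nabla\widetilde L(\beta^o)^{\mathrm T}\Delta$. Then

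$$\mathcal B(\Delta)\ge\tfrac12\sum_{i\in\mathcal I}\min\{(\tilde{\mathbf x}_i^{\mathrm T}\Delta)^2,\tfrac14\}.$$

Use Lemma 5(2) for $\|\Delta\|\le1/2$, and convexity for larger $\Delta$. In every direction covered by that lemma, we get

$$\mathcal B(\Delta)\ge cn\,\ell(\|\Delta\|). \tag{18}$$

Suppose that $\beta^o+\Delta$ is supported on $A$, where $|A|\le J_n$. By (17), (18) and $\lambda_0\sqrt{J_n}\to0$,

$$\begin{aligned}\widetilde L(\beta^o+\Delta)-\widetilde L(\beta^o)&\ge cn\,\ell(\|\Delta\|)-n\lambda_0\sqrt{\mathrm{FP}}\,\|\Delta\|\\&\ge\tfrac12cn\,\ell(\|\Delta\|)-C\log p\cdot\mathrm{FP}.\end{aligned}$$

Since $\lambda_0=o(\theta)$, we also have $\|\Delta\|\ge\theta\sqrt{\mathrm{FN}}/2$. Therefore

$$\widetilde L_A-\widetilde L_{\mathscr A}\ge c\min\{n\theta^2,n/s\}\cdot\mathrm{FN}-C\log p\cdot\mathrm{FP}.$$

Adding $(\mathrm{FP}-\mathrm{FN})C_n\log p$ makes the right side positive for every $A\ne\mathscr A$. □

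*Proof of Theorem 6.* Work on the event where (17) and (18) hold. Take $n$ so large that $\lambda\ge2\lambda_0$ and $\min_{j\in\mathscr A}|\beta_j^o|\ge2\lambda'$. Let $q_t=|A_t\triangle\mathscr A|$, so that $q_0=s$.

Suppose that $q_t\le s$, and put $\Delta=\beta^{(t)}-\beta^o$. Comparing the objective at $\beta^{(t)}$ and at $\beta^o$, and using (17), gives

$$0\le\mathcal B(\Delta)\le n\lambda\|\Delta_{A_t\triangle\mathscr A}\|_1-\tfrac12n\lambda\|\Delta_{(A_t\cup\mathscr A)^c}\|_1 .$$

It follows that $\|\Delta\|_1\le3\|\Delta_{A_t\cup\mathscr A}\|_1\le5\sqrt s\,\|\Delta\|$. Thus (18) applies and gives $c\,\ell(\|\Delta\|)\le\lambda\sqrt{q_t}\,\|\Delta\|$. Since $\lambda\sqrt s\to0$, we conclude that $\|\Delta\|\le C\lambda\sqrt{q_t}$.

Every $j\in A_{t+1}\triangle\mathscr A$ satisfies $|\Delta_j|\ge\lambda'$. Hence, for large $n$,

$$q_{t+1}\le\|\Delta\|^2/\lambda'^2\le C\,C_n^{-1/2}q_t\le q_t/2 .$$

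By induction, $q_t=0$ for all $t>\log_2s$. □

## Appendix: Proofs of Auxiliary Lemmas

*Proof of Lemma 2.* If $\|d\|\le\Gamma$, then every $|d_{ik}|\le1$. By (C0), for some constant $c_0>0$,

$$\mathbb E\mathcal L(d)=\sum_{i,k}\int_0^{d_{ik}}\{F(\alpha_k^*+t)-\tau_k\}\,dt\ge2c_0\|d\|^2 .$$

Let $\Xi=\sup_{\|d\|\le\Gamma}|\mathcal L(d)-\mathbb E\mathcal L(d)|$. Symmetrization and contraction, applied level by level, give $\mathbb E\,\Xi\le C\Gamma\sqrt r$. Observation $i$ contributes at most $\sum_k|d_{ik}|$ in absolute value, and the squares of these bounds sum to at most $K\Gamma^2$. By the functional Hoeffding inequality [24, Theorem 3.26],

$$\Xi\le C\Gamma\sqrt{r+x}\le c_0\Gamma^2$$

with probability at least $1-e^{-x}$, provided $C_1$ is large.

On this event, $\mathcal L\ge-c_0\Gamma^2$ on the ball $\|d\|\le\Gamma$ and $\mathcal L\ge c_0\Gamma^2$ on its boundary. By convexity, the latter bound also holds outside the ball. Hoeffding's inequality shows that, with probability at least $1-e^{-x}$,

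$$\Pi(v)\le\mathcal L(v,\dots,v)\le C(\|v\|^2+\|v\|\sqrt x)<c_0\Gamma^2 .$$

Hence $\|d(v)\|\le\Gamma$. □

*Proof of Lemma 5.* The upper eigenvalue bound follows from $\|\widetilde{\mathbf X}\Delta\|^2\le2\|\mathbf X\Delta\|^2$.

Let $m_1,m_2$ and $v_1,v_2$ be the empirical means and variances of $\mathbf X\Delta$ on the two halves of the sample. For $\Delta$ supported on $A$,

$$\mathbb E_\pi\|\widetilde{\mathbf X}\Delta\|^2=n'\{v_1+v_2+(m_1-m_2)^2\}\ge\min_a\|a\mathbf 1+\mathbf X\Delta\|^2\ge\kappa n\|\Delta\|^2 .$$

We use the following inequality [27, Corollary 10.3]. Let $\mathbf M_{ab}$, $1\le a,b\le n'$, be symmetric matrices of order $d$ that sum to zero and have norm at most $R$. Then

$$\Pr\Big\{\lambda_{\max}\Big(\sum_a\mathbf M_{a\pi(a)}\Big)\ge t\Big\}\le d\exp\Big(-\frac{ct^2}{\varsigma^2+Rt}\Big),\qquad \varsigma^2=\frac1{n'}\Big\|\sum_{a,b}\mathbf M_{ab}^2\Big\|_{\mathrm{op}}.$$

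Apply it to the negatives of the centered outer products of the vectors $(\mathbf x_a-\mathbf x_{n'+b})_A$. Here $R\le C|A|$ and $\varsigma^2\le Cn|A|$. Taking $t=\kappa n/2$ proves part 1.

For part 2, fix a unit vector $\Delta$ with at most $2J_n$ nonzero entries. The function $\mathsf d(a,b)=\min\{|(\mathbf x_a-\mathbf x_b)^{\mathrm T}\Delta|,1\}$ is a pseudometric. By (C2), the average of $\mathsf d^2$ over all pairs is at least $\nu$. By the triangle inequality, its average within either half is at most four times its average across the halves. The latter average is therefore at least $2\nu/5$.

Apply the bounded differences inequality for permutations [28], and then Hoeffding's inequality for the i.i.d. indicators $I(i\in\mathcal I)$. Except with probability $2e^{-cn}$,

$$\Upsilon(\Delta):=\Big[\sum_{i\in\mathcal I}\min\{(\tilde{\mathbf x}_i^{\mathrm T}\Delta)^2,1\}\Big]^{1/2}\ge c\sqrt n .$$

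Moreover, $|\Upsilon(\Delta)-\Upsilon(\Delta')|\le\|\widetilde{\mathbf X}(\Delta-\Delta')\|$. Take a net of small constant mesh on the unit sphere of each support. Together these nets have at most $(Cp)^{2J_n}=e^{o(n)}$ points. A union bound and the upper eigenvalue bound give the first assertion of part 2.

Finally, let $\|\Delta\|=1$ and $\|\Delta\|_1\le5\sqrt s$. Split $\Delta$ into successive groups of $J_n$ coordinates, in decreasing order of magnitude. The Euclidean norms of all groups after the first sum to at most $\|\Delta\|_1/\sqrt{J_n}=o(1)$. The first group thus has norm $1-o(1)$, and the other groups change $\Upsilon$ by $o(\sqrt n)$. This proves the second assertion. □
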